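# WHICH SOLUTIONS OF A SPLIT COMMON FIXED POINT PROBLEM CAN A STRONGLY CONVERGENT METHOD SELECT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider split common fixed point problems for demicontractive mappings on a separable Hilbert space, under the usual demiclosedness assumption. The solution set Ω lies in a known bounded set, and the mappings can be evaluated to any requested accuracy. We prove that some algorithm always converges strongly to a point of a prescribed closed set S(Ω) ⊂ Ω if and only if S has a selection that is continuous under approximation of Ω from outside. Randomization does not help. We then treat the variational inequality of the viscosity method for a mapping f that is nonexpansive, or is C¹ and Lipschitz on bounded sets with I − f demiclosed at 0. A strongly convergent algorithm exists if and only if, away from the fixed points of f, the mapping I − f is strictly pseudomonotone and of class (S)₊. In that case the scheme of Taiwo, Mewomo and Gibali, followed by a projection onto a ball, already converges whenever Ω contains no fixed point of f. As an application, no deterministic first-order method has iterates converging to a solution of every smooth convex simple bilevel problem in ℝ³, even with exact evaluations.

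**Keywords.** Demicontractive mappings; Hierarchical fixed point problem; Split common fixed point problem; Strong convergence; Viscosity approximation.

## 1. Introduction

Let $H$ and $H_2$ be real Hilbert spaces, with $H$ separable. Given mappings $U:H\to H$ and $T:H_2\to H_2$ and a bounded linear operator $A:H\to H_2$, the split common fixed point problem of Censor and Segal [1] asks for a point of

$$\Omega:=\{x\in Fix(U): Ax\in Fix(T)\}.\tag{1.1}$$

When $U=P_C$ and $T=P_Q$ are metric projections, this is the split feasibility problem (SFP) of Censor and Elfving [2].

In 2014, Cui and Wang [3] proved a weak convergence theorem for demicontractive $U$ and $T$ with the self-adaptive step size

$$\rho_n=\frac{(1-\tau)\|(I-T)Ax_n\|^2}{2\|A^*(I-T)Ax_n\|^2}\qquad(\rho_n=0\text{ if }Ax_n\in Fix(T)).\tag{1.2}$$

Unregularized fixed point iterations need not converge in norm; see [4, 5, 6]. In 2021, Taiwo, Mewomo and Gibali [7] combined (1.2) with a variant of Moudafi's viscosity method [8]:

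$$x_{n+1}=U_n\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\rho_nA^*(I-T)Ax_n)\big),\tag{1.3}$$

where $U_n=(1-\lambda_n)I+\lambda_nU$. For a contraction $f$ with constant below $1/\sqrt2$, they obtained strong convergence to the solution of the variational inequality

$$z\in\Omega,\qquad\langle (I-f)z,x-z\rangle\ge0\quad\forall x\in\Omega.\tag{1.4}$$

Thus $f$ both enforces strong convergence and selects a solution. The restriction on its constant raises two questions. Which solutions can a strongly convergent method select at all? For which $f$ can (1.4) be solved, and could a more elaborate method handle more mappings than (1.3)?

For nonexpansive $f$, problem (1.4) is the hierarchical fixed point problem of Moudafi and Maingé [9]; see also [10]. It includes smooth convex simple bilevel optimization. Known convergence theorems for the whole sequence use additional hypotheses, such as strong monotonicity or an error bound. In finite dimensions, Yamada and Ogura [11], Cabot [12] and Solodov [13] obtained the weaker conclusion that the distance to the solution set tends to zero.

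On the negative side, Bolte and Pauwels [14] constructed smooth convex problems on which particular methods fail to converge. Zhang et al. [15] showed that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem in a number of steps fixed in advance. These results do not exclude a method that converges on every instance.

We answer the two questions for bounded $\Omega$, allowing arbitrary algorithms that evaluate $U$ and $T$ to any accuracy they request.

- Theorem 3.1 characterizes all closed-valued selection requirements that a strongly convergent algorithm can meet. Whenever a requirement can be met, it can be met by a deterministic algorithm whose limit depends only on $\Omega$.
- Theorem 3.2 characterizes the mappings $f$ for which (1.4) can be solved, within a class that contains all nonexpansive mappings and all $C^1$ mappings of $\mathbb R^N$. If any algorithm solves all instances with $\Omega\cap Fix(f)=\emptyset$, then so does (1.3), followed by a projection onto a ball.

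The sufficiency statements are related to the stability theorems of Mosco [16] and of Borwein and Lewis [17]. Our main point is necessity for all algorithms. Characterizing solvability by a topological property goes back to Vinokurov's Baire class criterion for regularizability [18]. Our proof of Theorem 3.1 adapts the locking sequence and order independence arguments of Blum and Blum [19] from inductive inference.

Section 2 contains definitions and lemmas, and Section 3 the main theorems. Section 4 treats hierarchical and bilevel problems. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence. Throughout, $D\subset H$ is nonempty, bounded, closed and convex, so its weak topology is compact and metrizable. The family of nonempty closed convex subsets of $D$ is denoted by $\mathcal K(D)$.

Standard facts on projections, nonexpansive mappings and convex functions can be found in [20]. We also use the Hartman–Stampacchia theorem [21]: a variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^N$ has a solution.

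**Definition 2.1.** A mapping $G$ of a Hilbert space into itself is said to be:

(i) *$\kappa$-demicontractive*, with $\kappa\in[0,1)$, if $\langle x-Gx,x-p\rangle\ge\frac{1-\kappa}2\|x-Gx\|^2$ for all $x$ and all $p\in Fix(G)$;

(ii) *demiclosed at $0$* if $x_k\rightharpoonup x$ and $Gx_k\to0$ imply $Gx=0$;

(iii) *pseudomonotone* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$.

An *instance on $D$* is a triple $(U,T,A)$ such that:

(A1) $U$ is $\kappa$-demicontractive and $T$ is $\mu$-demicontractive;

(A2) $I-U$ and $I-T$ are demiclosed at $0$;

(A3) $\emptyset\ne\Omega\subset D$.

Fixed point sets of demicontractive mappings are closed and convex, so $\Omega\in\mathcal K(D)$.

**Definition 2.2.** An *algorithm* knows $D,A,\kappa,\mu$ and works in rounds. In round $n$ it chooses $U$ or $T$, a point and a tolerance $\delta>0$. It receives a vector within $\delta$ of the value of that mapping at that point, and outputs $x_n\in H$. Its choices and outputs are arbitrary functions of the answers received so far. A *randomized* algorithm also depends, measurably, on a random seed.

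A *selection problem* $S$ assigns to each $\Omega\in\mathcal K(D)$ a nonempty closed set $S(\Omega)\subset\Omega$. It is *attainable* if the outputs of some deterministic algorithm converge strongly to a point of $S(\Omega)$, for every instance on $D$ and all permitted answers.

There is no restriction on memory or computation, and the algorithm may be tailored to $S$.

**Definition 2.3.** For sets in $\mathcal K(D)$, we write $\Omega_l\searrow\Omega$ if $\Omega\subset\Omega_l$ for all $l$ and every weak cluster point of every sequence $x_l\in\Omega_l$ lies in $\Omega$. A map $s$ from a subfamily of $\mathcal K(D)$ to $H$ is *outer continuous* if $s(\Omega_l)\to s(\Omega)$ whenever $\Omega_l\searrow\Omega$ in that subfamily.

For example, a decreasing sequence converges in this sense to its intersection.

**Remark 2.1.** Let $\Omega_l\searrow\Omega$ and let $E$ be weakly sequentially closed. By weak compactness, for all large $l$, the set $\Omega_l$ meets $E$ if and only if $\Omega$ does.

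We combine this with the following observation. Suppose that each item of an enumerated list has a given property for $\Omega_l$, for all large $l$, exactly when it has that property for $\Omega$. Then the first item having the property for $\Omega$ is also the first for $\Omega_l$ when $l$ is large.

**Lemma 2.1** ([3]). *Assume (A1), and let $p\in\Omega$, $\lambda\in(0,1-\kappa)$ and $\tau\in[\mu,1)$. Then, for $u\in H$,*
$$\|(1-\lambda)u+\lambda Uu-p\|^2\le\|u-p\|^2-\lambda(1-\kappa-\lambda)\|u-Uu\|^2.$$
*Moreover, (1.2) is well defined, and $w_n=x_n-\rho_nA^*(I-T)Ax_n$ satisfies*
$$\|w_n-p\|^2\le\|x_n-p\|^2-\|w_n-x_n\|^2.$$

The next lemma uses the nested ball construction of Kuratowski and Ryll-Nardzewski [22].

**Lemma 2.2.** *Let $Z\subset H$ be weakly sequentially closed. On the sets $\Omega\in\mathcal K(D)$ that meet $Z$, there is an outer continuous map $s_Z$ with $s_Z(\Omega)\in\Omega\cap Z$.*

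*Proof.* Fix a dense sequence of centres in $H$. Successively, let $B_j$ be the closed ball of radius $2^{-j}$ with the first centre for which $\Omega$ meets $Z\cap B_1\cap\dots\cap B_j$. By completeness, $\Omega\cap Z\cap\bigcap_jB_j$ is a single point $s_Z(\Omega)$. If $\Omega_l\searrow\Omega$, Remark 2.1 shows that $B_1,\dots,B_j$ are the same for $\Omega_l$ and $\Omega$ when $l$ is large. Then $\|s_Z(\Omega_l)-s_Z(\Omega)\|\le2^{1-j}$. □

The last lemma is a quantitative form of a differential criterion for pseudomonotonicity; compare [23].

**Lemma 2.3.** *Suppose that $F:H\to H$ satisfies*
$$\liminf_{h\downarrow0}h^{-1}\langle F(u+hv),v\rangle\ge0\quad\text{whenever }Fu\ne0\text{ and }v\perp Fu.\tag{2.1}$$
*Let $F$ be $L$-Lipschitz near the segment $[x,x+d]$, with $\|F\|\ge m>0$ on it. Put $g(t)=\langle F(x+td),d\rangle$ and $\beta=2L\|d\|/m$. Then*
$$e^{\beta}\min\{g(0),0\}\le g(t)\le e^{\beta}\max\{g(1),0\},\qquad t\in[0,1].$$

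*Proof.* Put $u=x+td$ and $v=d-g(t)Fu/\|Fu\|^2$. Then $v\perp Fu$, $\|v\|\le\|d\|$ and $\|d-v\|\le|g(t)|/m$. For small $h>0$,
$$\begin{aligned}g(t+h)-g(t)&=\langle F(u+hd)-F(u+hv),d\rangle+\langle F(u+hv)-Fu,d-v\rangle+\langle F(u+hv),v\rangle\\&\ge-h\beta|g(t)|+\langle F(u+hv),v\rangle.\end{aligned}$$
Hence the Lipschitz function $g$ satisfies $g'\ge-\beta|g|$ almost everywhere. If $g(t)>0$, integration forward gives $g(1)\ge e^{-\beta}g(t)$. If $g(t)<0$, integration backward gives $g(0)\le e^{-\beta}g(t)$. □

## 3. Main Results

### 3.1. Attainable selection problems

Our necessary conditions use only two narrow classes of SFPs.

*Model problems.* Fix an integer $R>\sup_{x\in D}\|x\|$. Let $\{v_k\}_{k\ge1}$ list a countable dense subset of the unit sphere of $H$, each element infinitely often. For a sequence $b$ of rationals in $[-R,R]$, take $C=D$ and
$$A_0x=(2^{-k}\langle v_k,x\rangle)_k\in\ell_2,\qquad Q_b=\{y\in\ell_2:y_k\le2^{-k}b_k\ \forall k\}.$$
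The solution set is $\Omega(b)=\{x\in D:\langle v_k,x\rangle\le b_k\ \forall k\}$, which we require to be nonempty.

*Lifted problems.* These are SFPs in $H\times\mathbb R$ with $C=D\times[0,1]$ and $Au=(u,0)\in(H\times\mathbb R)\times\mathbb R$. The closed convex set $Q$ is such that the solution set has the form $\Omega\times\{w\}$ with $\Omega\in\mathcal K(D)$.

**Theorem 3.1.** *For a selection problem $S$, the following are equivalent.*

(a) *$S$ is attainable.*

(b) *The outputs of some randomized algorithm converge in distribution, on every model problem and for every permitted answering rule, to a probability measure concentrated on $S(\Omega(b))$.*

(c) *The outputs of some deterministic algorithm that receives exact values of $P_Q$ converge strongly to a point of $S(\Omega)$ on every lifted problem.*

(d) *There is an outer continuous map $s$ with $s(\Omega)\in S(\Omega)$ for all $\Omega$.*

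*Given $s$ as in (d), the algorithm in (a) can be chosen with limit $s(\Omega)$. The implications (b)⇒(d) and (c)⇒(d) remain true if $S$ and the statements are restricted to any subfamily of $\mathcal K(D)$.*

*Proof.* Clearly (a) implies (b). We divide the rest of the proof into four steps.

**Step 1: (d) implies (a) and (c).** Let $\{q_l\}$ list a countable dense subset of $D$, each element infinitely often, and put $c=(1-\max\{\kappa,\mu\})/2$. For each of the pairs $(G,B)=(U,I)$ and $(G,B)=(T,A)$, obtain a vector $\tilde r_l$ within $1/l$ of $r_l=(I-G)Bq_l$.

Every $x\in\Omega$ satisfies $\langle r_l,B(q_l-x)\rangle\ge c\|r_l\|^2$. Hence $\{r_l\}$ is bounded, and every $x\in\Omega$ satisfies
$$\langle\tilde r_l,B(q_l-x)\rangle\ge c\max\{\|\tilde r_l\|-1/l,0\}^2-\|B\|\operatorname{diam}(D)/l.\tag{3.1}$$
Let $\Omega_n$ consist of the $x\in D$ that satisfy (3.1) for both pairs and all $l\le n$. These sets belong to $\mathcal K(D)$, decrease, and contain $\Omega$.

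Suppose that $x$ lies in all of them. Along a subsequence with $q_l\to x$, (3.1) gives $r_l\to0$, so $Bx\in Fix(G)$ by (A2). Thus $\Omega_n\searrow\Omega$, and the outputs $s(\Omega_n)$ converge to $s(\Omega)$.

For (c), perform the same construction in $D\times[0,1]$. The projections of the resulting sets onto $H$ are weakly compact and convex, and they decrease to $\Omega$. Apply $s$ to them.

For the converse implications, a *string* is a finite sequence of rationals in $[-R,R]$, and $b|k$ denotes the first $k$ entries of $b$. Steps 2 and 3 construct a map $\Phi$ from strings to $H$ such that
$$\Phi(b|k)\text{ converges strongly to a point of }S(\Omega(b))\text{ whenever }S(\Omega(b))\text{ is defined.}\tag{3.2}$$

**Step 2: (b) implies (3.2).** We have $(P_{Q_b}y)_k=\min\{y_k,2^{-k}b_k\}$. Answer a query of tolerance $\delta$ by this formula, with $b_k$ replaced by $0$ for $k>N$, where $N\ge1$ is least with $R2^{-N}\le\delta$. This is a permitted answer, and it consults only $b|N$. Answer queries of $P_D$ exactly.

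For a string $\sigma$ of length $k\ge1$, run the algorithm on $\sigma$ followed by zeros. Let $n(\sigma)$ be the largest $n\le k$ such that, with probability at least $1-1/n$, the first $n$ rounds consult only $\sigma$. Let $\pi_\sigma$ be the law of $x_{n(\sigma)}$ in this run.

For fixed $b$ we have $n(b|k)\to\infty$. Also, $\pi_{b|k}$ is within $1/n(b|k)$ in total variation of the law of $x_{n(b|k)}$ in the run on $b$. Therefore $\pi_{b|k}$ converges weakly to a probability measure $\pi$ concentrated on $S(\Omega(b))$.

We now replace measures by points. Fix a countable dense set $P\subset H$ and an enumeration of $P\times\mathbb N$. Put
$$\psi_{p_1,\dots,p_j}(x)=\prod_{i\le j}\max\{0,2^{-i}-\|x-p_i\|\}.$$
Given $\sigma$ of length $k$, choose $p_1,\dots,p_k$ successively. At stage $j$, take the first pair $(p_j,m)$ such that $\psi_{p_1,\dots,p_j}\not\equiv0$ and
$$\int\psi_{p_1,\dots,p_j}\,d\pi_{\sigma|l}\ge1/m\quad\text{for all }l\text{ with }m\le l\le k.$$
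Such a pair exists, since the last condition is empty for $m>k$. Let $\Phi(\sigma)$ be a point where $\psi_{p_1,\dots,p_k}>0$.

Take $\sigma=b|k$ and let $k\to\infty$. Suppose inductively that $p_1,\dots,p_{j-1}$ are eventually constant, with $\int\psi_{p_1,\dots,p_{j-1}}d\pi>0$. Some $p\in P$ then has $\int\psi_{p_1,\dots,p_{j-1},p}\,d\pi>0$, so $(p,m)$ passes the test for every $k$ if $m$ is large. A pair that fails once fails for all larger $k$. Hence the $j$th choice is eventually the first pair that never fails, and it satisfies $\int\psi_{p_1,\dots,p_j}d\pi>0$.

It follows that, for every $j$, the points $\Phi(b|k)$ eventually lie in a fixed ball of radius $2^{-j}$ that meets $S(\Omega(b))$. Since this set is closed, (3.2) holds.

**Step 3: (c) implies (3.2).** We construct $Q$ while the algorithm runs, using only $b|n$ in the first $n$ rounds. Start with $I_0=[0,1]$ and $Q_0=(H\times\mathbb R)\times[0,\infty)$. We call the last coordinate the height.

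Suppose that all earlier answers have positive height, and let the $n$th query be $((\xi_n,t_n),h_n)$. By a fixed rule, choose a nondegenerate closed interval $I_n\subset I_{n-1}$ of length at most $2^{-n}$ with $t_n\notin I_n$. Put
$$K_n=\{x\in D:\langle v_k,x\rangle\le b_k\ \forall k\le n\}\times I_n,$$
$$Q_n=Q_{n-1}\cap\{(u,h):h\ge\varepsilon_n\operatorname{dist}(u,K_n)^2\},$$
where $\varepsilon_n\in(0,1]$ is the largest number for which all earlier answers lie in $Q_n$. Answer with the projection of the query onto $Q_n$.

This answer has positive height. Otherwise it equals $(u,0)$ with $u\in K_n$, and $Q_n$ contains $(u',\|u'-u\|^2)$ for every $u'$. The projection inequality gives
$$\langle(\xi_n,t_n)-u,u'-u\rangle+h_n\|u'-u\|^2\le0\quad\forall u'.$$
This forces $(\xi_n,t_n)=u$, contrary to $t_n\notin I_n$.

The closed convex set $Q=\bigcap_nQ_n$ contains every answer, so all answers are exact projections onto $Q$. The corresponding solution set is $\bigcap_nK_n=\Omega(b)\times\{w\}$, where $\{w\}=\bigcap_nI_n$. Hence $\Phi(b|n):=x_n$ satisfies (3.2). On strings not covered by this construction, put $\Phi=0$.

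**Step 4: (3.2) implies (d).** Fix $\Omega$ in the domain of $S$. A string $\sigma$ *fits* $\Omega$ if $\langle v_k,x\rangle<\sigma_k$ for all $x\in\Omega$ and all indices $k$ of $\sigma$.

Every fitting string has a fitting extension in which each $v\in\{v_1,\dots,v_j\}$ occurs with a bound less than $\max_{x\in\Omega}\langle v,x\rangle+1/j$. Call this a $j$-refinement. Suppose that $b$ is built by successive fitting extensions, including a $j$-refinement for every $j$. Then $\Omega(b)=\Omega$ by the separation theorem.

Call a fitting string $\sigma$ *$\varepsilon$-locking* for $\Omega$ if $\|\Phi(\sigma')-\Phi(\sigma)\|\le\varepsilon$ for every fitting extension $\sigma'$. Every fitting string has an $\varepsilon$-locking extension. Otherwise we could alternate refinements with extensions that move $\Phi$ by more than $\varepsilon$. This would produce $b$ with $\Omega(b)=\Omega$ for which $\Phi(b|k)$ is not Cauchy.

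Enumerate all strings. Let $\sigma^0$ be empty, and let $\sigma^j$ be the first $2^{-j}$-locking extension of $\sigma^{j-1}$. Then $s(\Omega):=\lim_j\Phi(\sigma^j)$ exists and
$$\|s(\Omega)-\Phi(\sigma^j)\|\le2^{-j}.\tag{3.3}$$
Extending $\sigma^j$ by refinements and using (3.2) gives $\operatorname{dist}(\Phi(\sigma^j),S(\Omega))\le2^{-j}$. Thus $s(\Omega)\in S(\Omega)$.

Finally, let $\Omega_l\searrow\Omega$. A string that fits $\Omega_l$ also fits $\Omega$. By Remark 2.1, a string that fits $\Omega$ fits $\Omega_l$ for large $l$. Consequently, a string that is $\varepsilon$-locking for $\Omega$ is $\varepsilon$-locking for $\Omega_l$ when $l$ is large. A string that is not $\varepsilon$-locking for $\Omega$ either fits no $\Omega_l$, or has a violating extension that fits $\Omega_l$ for large $l$.

By Remark 2.1 and induction, $\sigma^1,\dots,\sigma^j$ are therefore the same for $\Omega_l$ and $\Omega$ when $l$ is large. Now (3.3) gives $\|s(\Omega_l)-s(\Omega)\|\le2^{1-j}$. □

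### 3.2. Viscosity mappings

Let $f:H\to H$ and $F=I-f$, and denote the solution set of (1.4) by $Sol(\Omega)$. We assume:

(F1) $f$ is Lipschitz on bounded sets and $F$ is demiclosed at $0$;

(F2) $f$ is continuously Fréchet differentiable, or $F$ is pseudomonotone.

Every nonexpansive $f$ satisfies both assumptions, and so does every $C^1$ mapping of $\mathbb R^N$. The decisive properties are the following.

(P1) If $x\ne y$, $[x,y]\cap Fix(f)=\emptyset$ and $\langle Fx,y-x\rangle\ge0$, then $\langle Fy,y-x\rangle>0$.

(P2) If $x_k\rightharpoonup z\notin Fix(f)$ and $\limsup_k\langle Fx_k,x_k-z\rangle\le0$, then $x_k\to z$.

These are strict pseudomonotonicity [24] and Browder's condition $(S)_+$ [25], required only away from $Fix(f)$. All contractions satisfy them, and (P2) is automatic in finite dimensions.

For $x_1\in D$, consider (1.3) followed by the projection onto $D$:
$$\begin{cases}w_n=x_n-\rho_nA^*(I-T)Ax_n,\\u_n=\alpha_nf(x_n)+(1-\alpha_n)w_n,\\x_{n+1}=P_D\big((1-\lambda_n)u_n+\lambda_nUu_n\big).\end{cases}\tag{3.4}$$
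The parameters satisfy:

(A4) $0<a_1\le\lambda_n\le a_2<1-\kappa$; $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$; $\rho_n$ is given by (1.2) with $\tau\in[\mu,1)$.

No contraction estimate is available here. We replace it by a compactness result.

**Lemma 3.1.** *Assume (A1)–(A4), (F1), (P2) and $\Omega\cap Fix(f)=\emptyset$. Then every subsequence of the sequence generated by (3.4) has a further subsequence converging strongly to a point of $\Omega$.*

*Proof.* Let $M=\sup_D\|F\|$ and $e_n=\|w_n-x_n\|^2+\|u_n-Uu_n\|^2$. Consider only $n$ so large that $\alpha_n\le1/2$. Since $u_n=\alpha_nx_n+(1-\alpha_n)w_n-\alpha_nFx_n$, Lemma 2.1 gives, for $p\in\Omega$,
$$\|u_n-p\|^2\le\|x_n-p\|^2-\tfrac12\|w_n-x_n\|^2-2\alpha_n\langle Fx_n,x_n-p\rangle+2\alpha_nM\|w_n-x_n\|+\alpha_n^2M^2.$$
Put $c=\min\{1/4,a_1(1-\kappa-a_2)\}$. Young's inequality and Lemma 2.1 yield
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-ce_n-2\alpha_n\langle Fx_n,x_n-p\rangle+5M^2\alpha_n^2.\tag{3.5}$$
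In particular, there is a constant $K$ such that
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+K\alpha_n\quad\forall p\in\Omega.\tag{3.6}$$
By (1.2), $(1-\tau)\|(I-T)Ax_n\|\le2\|A\|\|w_n-x_n\|$. Thus, if $e_n\to0$ and $x_n\rightharpoonup y$ along a subsequence, then $u_n\rightharpoonup y$ along it, and (A2) gives $y\in\Omega$.

Let $\Sigma$ be the compact set of cluster points of $(x_n,\|x_n\|^2)$ in $D\times\mathbb R$, where $D$ carries the weak topology. Identify each element of $\Sigma$ with the function
$$\theta(p)=\lim_k\|x_{n_k}-p\|^2=\|\bar x-p\|^2+\text{constant},$$
where $\{x_{n_k}\}$ is a corresponding subsequence and $\bar x$ is its weak limit. On $\Omega$ this function has the minimizer $\bar p=P_\Omega\bar x$, and
$$\theta(p)\ge\theta(\bar p)+\|p-\bar p\|^2\quad\forall p\in\Omega.\tag{3.7}$$
The map $\theta\mapsto\min_\Omega\theta$ is an infimum of continuous functions on $\Sigma$. It therefore attains its maximum $\chi$ at some $\theta^*$, with subsequence $\{n_k\}$ and minimizer $p^*$. It suffices to prove $\chi=0$.

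Fix $h>0$. By (A4), there are indices $m_k<n_k$ with $m_k\to\infty$ and $\sum_{n=m_k}^{n_k-1}\alpha_n\to h$. After passing to a subsequence, $\{x_{m_k}\}$ defines some $\theta'\in\Sigma$ with minimizer $p'$. Since $\theta'(p')\le\chi\le\theta^*(p')$, summing (3.5) gives
$$\limsup_k\sum_{n=m_k}^{n_k-1}\big(ce_n+2\alpha_n\langle Fx_n,x_n-p'\rangle\big)\le0.$$
Hence there are $l_k\in[m_k,n_k)$ with
$$\limsup_k\big(ce_{l_k}/\alpha_{l_k}+2\langle Fx_{l_k},x_{l_k}-p'\rangle\big)\le0.$$
It follows that $e_{l_k}\to0$ and $\limsup_k\langle Fx_{l_k},x_{l_k}-p'\rangle\le0$. After passing to another subsequence, $\{x_{l_k}\}$ defines some $\theta''\in\Sigma$ and has a weak limit $y\in\Omega$.

By (3.6), $\theta^*\le\theta''+Kh$ and $\theta''\le\theta'+Kh$ on $\Omega$. Together with (3.7), these inequalities give
$$\|p'-p^*\|^2\le\theta^*(p')-\chi\le2Kh,\qquad\|y-p'\|^2=\theta''(p')-\theta''(y)\le2Kh.$$
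Thus $\|y-p^*\|\le2\sqrt{2Kh}$, and
$$\limsup_k\langle Fx_{l_k},x_{l_k}-p^*\rangle\le M\sqrt{2Kh},\qquad\lim_k\|x_{l_k}-p^*\|^2\ge\chi-Kh.$$

Take $h=1/j$ and choose a sufficiently late term $\xi_j$ of the corresponding sequence $\{x_{l_k}\}$. Since the weak topology of $D$ is metrizable, this can be done so that
$$\xi_j\rightharpoonup p^*,\qquad\limsup_j\langle F\xi_j,\xi_j-p^*\rangle\le0,\qquad\liminf_j\|\xi_j-p^*\|^2\ge\chi.$$
As $p^*\notin Fix(f)$, (P2) gives $\chi=0$. □

**Theorem 3.2.** *Assume (F1) and (F2). The following are equivalent.*

(i) *For every closed ball $D$, the outputs of some randomized algorithm converge in distribution to a probability measure concentrated on $Sol(\Omega)$, on every model problem with $\Omega\cap Fix(f)=\emptyset$ and $Sol(\Omega)\ne\emptyset$.*

(ii) *Conditions (P1) and (P2) hold.*

(iii) *For every closed ball $D$, the set $Sol(\Omega)$ is nonempty for all $\Omega\in\mathcal K(D)$, and the selection problem $Sol$ is attainable.*

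(iv) *For every closed ball $D$ and every instance on $D$ with $\Omega\cap Fix(f)=\emptyset$, every sequence generated by (3.4) under (A4) converges strongly to a solution of (1.4).*

*Proof.* By (F1), $Z=Fix(f)$ is weakly sequentially closed and each $Sol(\Omega)$ is closed. Under (P1), problem (1.4) has at most one solution when $\Omega\cap Z=\emptyset$. Clearly (iii) implies (i).

**Step 1: (i) implies (P1).** By Theorem 3.1, on every ball $D$ there is an outer continuous selection $s$ of $Sol$, defined on the sets that miss $Z$ and have a solution. Suppose that (P1) fails for $x,y$.

*Case 1: (2.1) holds.* In Lemma 2.3 with $d=y-x$, we have $g(0)\ge0\ge g(1)$, so $g\equiv0$. Let $u$ be the midpoint of $[x,y]$ and let $v=d/\|d\|$.

*Case 2: (2.1) fails.* Then $F$ is not pseudomonotone, so it is $C^1$ by (F2). There are $u$ with $Fu\ne0$ and a unit vector $v\perp Fu$ such that $\langle F'(u)v,v\rangle<0$.

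In both cases, consider the plane of points $u+tv+hFu/\|Fu\|$, with coordinates $(t,h)$. Let $F_1,F_2$ be the components of $F$ in these two directions. On a small square $|t|,|h|\le\beta$, we have $F_2>0$, and $\gamma=-F_1/F_2$ is Lipschitz with some constant $L$.

Let $c$ solve $c'(t)=\gamma(t,c(t))$ with $c(0)=0$. In Case 1, $c\equiv0$ near $0$. In Case 2, $c$ is $C^2$, $c'(0)=0$ and
$$c''(0)=-\langle F'(u)v,v\rangle/\|Fu\|>0.$$
We can therefore choose $a\in(0,\beta]$ with $2aL<1$ such that $c$ is convex and $|c|<\beta$ on $[-a,a]$. For small $\delta\ge0$, put
$$c_\delta^\pm(t)=c(t)-\delta(a\pm t),\qquad\Omega_\delta^\pm=\{(t,h):|t|\le a,\ c_\delta^\pm(t)\le h\le\beta\}.$$
These planar sets are compact and convex, and they miss $Z$. Each has a solution by the Hartman–Stampacchia theorem. Since $F_2>0$, every solution lies on the graph of $c_\delta^\pm$.

On that graph, $|\gamma(t,c_\delta^\pm(t))-c'(t)|\le2aL\delta$. For $\delta>0$, the quantity
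$$F_1+F_2\,(c_\delta^\pm)'=F_2\big(c'\mp\delta-\gamma\big)$$
is therefore negative for the sign $+$ and positive for the sign $-$. Testing (1.4) with nearby points of the graph shows that every solution on $\Omega_\delta^+$ has $t=a$, and every solution on $\Omega_\delta^-$ has $t=-a$.

However, as $\delta\downarrow0$, both families converge from outside to the same set $\Omega_0^+=\Omega_0^-$. This contradicts the outer continuity of $s$ on a ball containing these sets.

**Step 2: (i) implies (P2).** By Step 1, (P1) holds, and hence so does (2.1). Let $d_k=x_k-z\rightharpoonup0$, with $Fz\ne0$ and $\limsup_k\langle Fx_k,d_k\rangle\le0$.

By demiclosedness, $\|F\|$ has a common positive lower bound on the segments $[z,x_k]$ for large $k$. The functions $g_k(t)=\langle F(z+td_k),d_k\rangle$ satisfy $g_k(0)\to0$ and $\limsup_kg_k(1)\le0$. Lemma 2.3 shows that $g_k\to0$ uniformly on $[0,1]$.

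Let $r=\sup_k\|d_k\|+\|Fz\|$, and let $L$ be a Lipschitz constant of $F$ on the closed ball of radius $r$ about $z$. Fix $t\in(0,1)$ with $4Ltr\le\|Fz\|$, and put
$$\eta_k=2|g_k(t)|/\|Fz\|^2,\qquad y_k=z+t(d_k-\eta_kFz).$$
Then $\eta_k\to0$ and $y_k\rightharpoonup z$. For large $k$, $F$ differs from $Fz$ by at most $\|Fz\|/4$ on $[z,y_k]$, so this segment misses $Z$. Moreover,
$$t^{-1}\langle Fy_k,y_k-z\rangle\le g_k(t)+Lt\eta_k\|Fz\|r-\tfrac34\eta_k\|Fz\|^2\le g_k(t)-\tfrac12\eta_k\|Fz\|^2\le0.$$
Hence $y_k$ is the unique solution on $[z,y_k]$. Since $[z,y_k]\searrow\{z\}$, outer continuity gives $y_k\to z$. Thus $x_k\to z$.

**Step 3: (ii) implies (iii).** Let $\Omega\cap Z=\emptyset$. A point $z\in\Omega$ solves (1.4) if and only if
$$\langle Fx,x-z\rangle\ge0\quad\forall x\in\Omega.\tag{3.8}$$
This is Minty's argument. One direction is (P1). For the other, replace $x$ by $z+t(x-z)$ and let $t\downarrow0$.

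Apply the Hartman–Stampacchia theorem to convex hulls of finite subsets of $\Omega$. It shows that the weakly compact sets $\{z\in\Omega:\langle Fx,x-z\rangle\ge0\}$, $x\in\Omega$, have the finite intersection property. So (1.4) has a unique solution, which we call $s(\Omega)$. If $\Omega$ meets $Z$, put $s(\Omega)=s_Z(\Omega)$, which is also a solution.

Let $\Omega_l\searrow\Omega$. If $\Omega$ meets $Z$, Lemma 2.2 gives $s(\Omega_l)\to s(\Omega)$. Otherwise $\Omega_l$ misses $Z$ for large $l$, and $z_l=s(\Omega_l)$ satisfies $\langle Fx,x-z_l\rangle\ge0$ for all $x\in\Omega$. Every weak cluster point of $\{z_l\}$ lies in $\Omega$ and satisfies (3.8), so $z_l\rightharpoonup z=s(\Omega)$.

Since $z\in\Omega_l$, we also have $\langle Fz_l,z_l-z\rangle\le0$, and (P2) gives $z_l\to z$. Theorem 3.1 now yields (iii).

**Step 4: (ii) implies (iv).** Let $z$ be the solution and fix $\varepsilon>0$. By (P1), $\langle Fx,x-z\rangle>0$ for $x\in\Omega\setminus\{z\}$. Lemma 3.1 and the continuity of $F$ give $\delta>0$ such that $\langle Fx_n,x_n-z\rangle\ge\delta$ whenever $n$ is large and $\Gamma_n:=\|x_n-z\|^2\ge\varepsilon$. By (3.5) and (3.6), for large $n$,
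$$\Gamma_{n+1}\le\begin{cases}\Gamma_n-\delta\alpha_n,&\Gamma_n\ge\varepsilon,\\2\varepsilon,&\Gamma_n<\varepsilon.\end{cases}$$
Since $\sum_n\alpha_n=\infty$, the sequence $\Gamma_n$ falls below $\varepsilon$ at some such index and never exceeds $2\varepsilon$ afterwards. Hence $x_n\to z$.

**Step 5: (iv) implies (i).** Given a model problem, put $U=P_D(I-A_0^*(I-P_{Q_b})A_0)$ and $T=I$. Since $\|A_0\|<1$, the mapping $U$ is nonexpansive and $Fix(U)=\Omega(b)$. This is an instance on $D$, and $\rho_n=0$ for it.

Fix $x_1$, $\lambda_n=1/2$ and $\alpha_n=1/n$. The $n$th iterate of (3.4) results from finitely many operations that are Lipschitz on bounded sets, with constants independent of $b$. It can therefore be computed within $1/n$ from finitely many approximate values of $P_{Q_b}$. Computing these approximations in turn gives the algorithm required in (i). □

**Corollary 3.1.** *Assume (F1) and (F2). Then (P1) holds if and only if, for every closed ball $D$, some deterministic algorithm converges weakly to a solution of (1.4) on every instance on $D$ that has one.*

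*Proof.* Without (P2), Step 3 still gives $s(\Omega_l)\rightharpoonup s(\Omega)$. Thus the algorithm in Step 1 of Theorem 3.1 converges weakly. Conversely, suppose that (P1) fails. The sets $\Omega_\delta^\pm$ constructed above lie in one plane. Projecting the outputs of a weakly convergent algorithm onto that plane gives strong convergence on this subfamily, which was shown to be impossible. □

## 4. Applications

**4.1. The hierarchical fixed point problem.** For nonexpansive mappings, the criterion reduces to a single condition.

**Theorem 4.1.** *Let $f:H\to H$ be nonexpansive and $F=I-f$. Statements (i)–(iv) of Theorem 3.2 hold if and only if, for every $z\in H$ and every bounded sequence $\{x_k\}$,*
$$Fx_k\to Fz\ne0\ \text{ and }\ \langle Fz,x_k-z\rangle\to0\quad\Longrightarrow\quad x_k\to z.\tag{4.1}$$

*Proof.* We have $\langle Fx-Fy,x-y\rangle\ge\frac12\|Fx-Fy\|^2$. A pair violating (P1) therefore satisfies $Fx=Fy\ne0$ and $\langle Fx,y-x\rangle=0$, which (4.1) excludes. Likewise, the hypotheses of (P2) give $Fx_k\to Fz$. Hence (4.1) implies (P1) and (P2).

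Conversely, assume (P1), (P2) and the hypotheses of (4.1). Let $\bar x$ be a weak cluster point of $\{x_k\}$. The mapping $x\mapsto f(x)+Fz$ is nonexpansive. By the demiclosedness principle and the convexity of its fixed point set, $F=Fz$ on $[z,\bar x]$. Since $\langle Fz,\bar x-z\rangle=0$, (P1) forces $\bar x=z$. Thus $x_k\rightharpoonup z$ and $\langle Fx_k,x_k-z\rangle\to0$, and (P2) applies. □

**4.2. The simple bilevel problem.** Theorem 3.1 also covers nonsmooth objectives.

**Theorem 4.2.** *Let $\varphi:H\to\mathbb R$ be continuous and convex, and let $Z=\operatorname{argmin}_H\varphi$, which may be empty. The selection problem $S(\Omega)=\operatorname{argmin}_\Omega\varphi$ is attainable on every closed ball if and only if:*

(C1) *$\varphi$ is not constant on any nondegenerate segment disjoint from $Z$;*

(C2) *$x_k\rightharpoonup z\notin Z$ and $\varphi(x_k)\to\varphi(z)$ imply $x_k\to z$.*

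*Proof.* Assume (C1) and (C2); for this direction, compare [17]. Put $s(\Omega)=s_Z(\Omega)$ if $\Omega$ meets $Z$. Otherwise let $s(\Omega)$ be the minimizer, which is unique by (C1).

By Lemma 2.2, we need only consider $\Omega_l\searrow\Omega$ with $\Omega\cap Z=\emptyset$. Then $\varphi(s(\Omega_l))\le\varphi(s(\Omega))$. Weak lower semicontinuity and uniqueness give $s(\Omega_l)\rightharpoonup s(\Omega)$ and convergence of the values. By (C2), $s$ is outer continuous.

Conversely, suppose that $S$ has an outer continuous selection on every ball. If (C1) fails, choose $x\ne y$ in the relative interior of a violating segment, and choose $q$ with $\varphi(q)<\varphi(x)$. There is $g\in\partial\varphi(x)$ with
$$\langle g,q-x\rangle=\varphi'(x;q-x)=:-c<0,$$
and necessarily $g\perp y-x$.

Let $\Omega_\delta$ be the triangle with vertices $x$, $y$ and $x+\delta(q-x)$. At a point that gives weight $t$ to the third vertex, $\varphi\ge\varphi(x)-ct\delta$. At that vertex, $\varphi=\varphi(x)-c\delta+o(\delta)$. Hence all minimizers on $\Omega_\delta$ tend to $x$ as $\delta\downarrow0$. Interchanging $x$ and $y$ gives triangles whose minimizers tend to $y$. Both families converge from outside to $[x,y]$, a contradiction.

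Now let $x_k,z$ satisfy the hypotheses of (C2). Take $g\in\partial\varphi(z)$ and $q$ with $c:=\varphi(z)-\varphi(q)>0$. Choose positive $\eta_k\to0$ such that
$$|\varphi(x_k)-\varphi(z)|+|\langle g,x_k-z\rangle|=o(\eta_k),$$
and put $y_k=(1-\eta_k)x_k+\eta_kq$. If $z+t_k(y_k-z)$ minimizes $\varphi$ on $[z,y_k]$, then
$$t_k\big(\eta_k\langle g,q-z\rangle+o(\eta_k)\big)\le\varphi(y_k)-\varphi(z)\le-c\eta_k+o(\eta_k).$$
So $\liminf_kt_k>0$. Since $[z,y_k]\searrow\{z\}$, outer continuity gives $y_k\to z$, and hence $x_k\to z$. □

The obstruction persists with exact evaluations in three dimensions.

**Corollary 4.1.** *Let $C=[0,1]^3$.*

(i) *No deterministic algorithm using exact values and gradients of $g$ generates, for every convex $g:\mathbb R^3\to\mathbb R$ with $1$-Lipschitz gradient, a sequence converging to a solution of*
$$\min\{u_2:u\in\operatorname{argmin}_Cg\}.$$

(ii) *Let $f(u)=(u_1,0,u_3)$. No deterministic algorithm using exact values of $U$ generates, for every nonexpansive $U:C\to C$, a sequence converging to a solution of (1.4) over $Fix(U)$.*

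*Proof.* Take $D=[0,1]^2$ and $S(\Omega)=\operatorname{argmin}_\Omega x_2$. Adjoin either $(0,1-1/l)$ or $(1,1-1/l)$ to the segment $[0,1]\times\{1\}$ and take convex hulls. The added vertex is the unique minimizer. So (d), and therefore (c), fails in Theorem 3.1.

For a lifted problem, put $g(u)=\frac12\operatorname{dist}(Au,Q)^2$ and $U=P_C(I-\nabla g)$. Each of $g$, $\nabla g$ and $U$ can be evaluated with one projection onto $Q$, and $\operatorname{argmin}_Cg=Fix(U)=\Omega\times\{w\}$. For the stated $f$, (1.4) says that $z$ minimizes $u_2$ on this set. An algorithm as in (i) or (ii) would thus satisfy (c). □

In particular, convergence of the distance to the solution set, as obtained in [13], cannot be upgraded to convergence of the iterates by any deterministic first-order method without further assumptions on the problem.

## 5. Examples

**Example 5.1.** Let $B$ be the closed unit ball and $f=I-P_B$. This mapping is nonexpansive and is not a contraction. Under the hypotheses of (4.1), write $x_k=t_kP_Bx_k$ and $z=tP_Bz$, where $t_k=\max\{1,\|x_k\|\}$ and $t=\max\{1,\|z\|\}$. The two limits in (4.1) give $t_k\to t$, so $x_k\to z$. Thus (3.4) converges strongly whenever $0\notin\Omega$.

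In contrast, let $H=\ell_2$ and $f(x)=((1-1/j)x_j)_j$. Then $\|f(x)-f(y)\|<\|x-y\|$ for $x\ne y$, and (P1) holds. The sequence $z+e_k$, with $z\ne0$ and $\{e_k\}$ the standard basis, violates (P2). A weakly convergent algorithm for (1.4) exists by Corollary 3.1. On a suitable ball, however, no algorithm converges strongly on all instances.

**Example 5.2.** The signal recovery example in [7] uses the $\ell_1$ norm, the usual convex substitute for sparsity. In $\mathbb R^N$ with $N\ge2$, this norm violates (C1). Hence, on a suitable ball, selecting a point of $\Omega$ of least $\ell_1$ norm is not attainable.

Selecting a sparsest point of $\Omega$ is attainable. Order the coordinate subspaces by dimension, let $Z$ be the first one that meets $\Omega$, and take $s_Z(\Omega)$. This selection is outer continuous by Remark 2.1 and Lemma 2.2. Both statements concern convergence for general convex $\Omega$, not computational cost.

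**Example 5.3.** Assumption (F2) cannot be omitted from Theorem 3.2. Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and monotone on no interval, and let $\Psi'=\psi$. On $\mathbb R^2$, put $\varphi(t,h)=h-\Psi(t)$ and $F=\nabla\varphi=(-\psi(t),1)$. Then (F1) holds and $F$ has no zeros. Choose $t_1<t_2$ with $\psi(t_1)\le\psi(t_2)$. A segment over $[t_1,t_2]$ whose slope lies between these values violates (P1).

Nevertheless, $Sol$ is attainable. Consider boxes $B=\{t\in J,\ \varphi\in J'\}$, where $J,J'$ are nondegenerate compact intervals with rational endpoints. Call $B$ *good* if $\Omega$ meets $B$ but misses its lower and lateral sides. A minimizer of $\varphi$ on $\Omega\cap B$ is then a local minimizer on $\Omega$, so it solves (1.4).

The $t$-coordinates of these minimizers form a compact set $E$ in the interior of $J$. This set contains no interval, since on such an interval $\Psi$ would differ by a constant from the convex lower boundary of $\Omega$. We can therefore shrink $J$ around a point of $E$, with endpoints outside $E$, and then shrink $J'$ around the minimal value. Thus every good box contains arbitrarily small good boxes.

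Start with a box containing $D$ in its interior. Using a fixed enumeration, successively choose the first good sub-box of diameter at most $2^{-j}$. The common point of these boxes lies in the closed set $Sol(\Omega)$. By Remark 2.1, it is an outer continuous function of $\Omega$.

## 6. The Conclusion

For split common fixed point problems with bounded solution sets in a separable Hilbert space, a closed-valued selection requirement is attainable exactly when it has an outer continuous selection. For viscosity mappings satisfying (F1) and (F2), this amounts to (P1) and (P2). On instances with $\Omega\cap Fix(f)=\emptyset$, no algorithm handles a larger class of such mappings than scheme (3.4).

The results are qualitative and give no rates. The negative statements concern algorithms that must succeed on the whole class of instances, so they leave room for methods that exploit an error bound or an explicit description of $\Omega$. Without (F2), Theorem 3.1 still applies, but we have not found a criterion expressed directly in terms of $f$.
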